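# Tight Dynamic Regret Bounds for Time-Smoothed Online Meta-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-smoothed gradient methods update a meta-learner along a discounted average of its last $w$ gradients. For windows proportional to the horizon $T$ and discount $\alpha\to1^-$, their dynamic local regret has been claimed to be at most logarithmic. We determine its actual worst-case order. With exact gradients, task drift $V$ and $w/T$ bounded away from one, the regret of time-smoothed Adagrad is
$$\min\Big\{T,\ (1+V)^2+\min\{\alpha^{2w}T,\ \alpha^{4w}w^2\}\Big\}$$
up to logarithmic factors. The last term is incurred on a single, unchanging task in two dimensions. In particular, as $\alpha\to1^-$, the regret on one task is $\Theta(1)$ for $w=T$ and $\Theta(T)$ for $w=0.99T$. The linear lower bound also holds for Adam. With a scalar stepsize, the regret over $k$ windows is instead $\Theta(T^{1-2^{1-k}})$. Our upper bound for Adagrad covers stochastic gradients and identifies a discount that restores polylogarithmic regret under bounded drift.

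## 1 Introduction

In online meta-learning [3], tasks arrive one at a time, and the learner maintains an initialization that should adapt well to each of them. For nonconvex losses, performance is measured through gradients. The *local regret* of Hazan, Singh and Zhang [4] averages the last $w$ gradients at the current point, and Zhuang et al. [5] brought it to meta-learning.

Aydore, Zhu and Foster [2] proposed to evaluate each gradient at the point where it was incurred. The resulting *dynamic local regret* is a windowed relative of gradient equilibrium [6]. They stated an $O(T/w)$ bound for time-smoothed SGD as $\alpha\to1^-$. Nazari and Khorram [1] added coordinatewise Adagrad and Adam stepsizes, and stated $O(\ln T)$ bounds for $w=\Theta(T)$. The same average of stored gradients appears in recent work on bilevel optimization [8], where its staleness remains as an unevaluated term in the guarantee.

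The lower bounds we know concern gradients at the current point. They are $\Omega(T/w^2)$ with a window [4, 7], and $\Omega(1+V)$ without one [7]. Both are constant when $w=\Theta(T)$ and nothing drifts. The online counterexamples for Adam [9, 10] rely on changing losses. Those for heavy-ball momentum [11, 12] are cycles of an untruncated average.

In this paper we find the regret of the methods in [1, 2]. Theorem 1 is an upper bound for time-smoothed Adagrad. Theorem 2 matches its dependence on the window and discount using one fixed task, for every stepsize $\eta$. Theorem 3 treats scalar stepsizes. For one task, exact gradients and $\alpha=1$, the worst-case regrets are:

| $T/w$ | SGD or Adagrad-Norm | Coordinatewise Adagrad |
|---|---|---|
| $1$ | $\Theta(1)$ | $\Theta(1)$ |
| $2$ | $\Theta(T^{1/2})$ | $\Theta(T)$ |
| $3$ | $\Theta(T^{3/4})$ | $\Theta(T)$ |
| $k\ge2$ | $\Theta(T^{1-2^{1-k}})$ | $\Theta(T)$ |

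Thus the rates stated in [1, Corollaries 1–4] and [2, Theorem 3.4] fail even without drift or noise. One gap is visible in the proof of [1, Theorem 1]: the factor $(2-\alpha^w+\alpha^{w-1})/(1-\alpha)$ is discarded as $\alpha\to1^-$, although it diverges.

The cause is the end of the window. A gradient that leaves the window acts on the iterate a second time, with the opposite sign. We call this its *echo*. Suitably timed echoes push the iterate uphill in one coordinate, so that it can keep descending in another although the loss is bounded. Coordinatewise normalization slows this descent, and a constant slope can then be maintained for $\Theta(T)$ rounds.

We borrow the general strategy of prescribing a trajectory and then interpolating a function from [12, 13, 14]. The upper bound is an energy argument in the spirit of [11], combined with the usual logarithmic estimate for Adagrad [15, 16].

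**Outline.** Section 2 gives the setting and Section 3 the algorithms. Section 4 contains the upper bound, Section 5 the lower bounds, and Section 6 concludes. All proofs are in the supplementary material.

### 1.1 Notation

Products, squares and square roots of vectors are coordinatewise, and $\|\cdot\|$ is the Euclidean norm. We write $\Delta x_t=x_{t+1}-x_t$ and $r_+=\max\{r,0\}$.

The symbols $\lesssim,\asymp,O,\Theta$ hide constants that depend only on the fixed parameters $D,L,\gamma,H,\sigma,\eta,\epsilon,\beta_1,d,\kappa,k$ introduced below. These constants never depend on $T,w,\alpha$ or $V$. A subscript, as in $\lesssim_\mu$, marks a further dependence.

## 2 Preliminaries

### 2.1 Online Meta-Learning Framework

In round $t$, the meta-learner $x_t\in\mathbb R^d$ takes one gradient step on a training loss and is charged a test loss:
$$\ell_t(x)=\ell_t^{ts}\big(x-\theta\nabla\ell_t^{tr}(x)\big).$$
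Fix arbitrary $D,L,\gamma,H>0$.

**Assumption 1.** The losses $\ell_t$ are fixed in advance. Each satisfies $|\ell_t|\le D$, is $L$-Lipschitz, and has a $\gamma$-Lipschitz gradient.

The meta-losses of [1] satisfy this with suitable constants [1, Lemma 1]. We measure their *drift* by
$$V=\sum_{t<T}\sup_x\Big(|\ell_{t+1}(x)-\ell_t(x)|+\|\nabla\ell_{t+1}(x)-\nabla\ell_t(x)\|\Big).$$

Let $\mathcal F$ be the class of functions that obey the bounds of Assumption 1 and have an $H$-Lipschitz Hessian. A *single task* means $\ell_t=f\in\mathcal F$ for all $t$. It is an admissible instance in [1] for every $\theta$: take a constant training loss and the test loss $f$.

### 2.2 Dynamic Local Regret

For $1\le w\le T$ and $\alpha\in(0,1]$, put
$$W_j=\sum_{r=0}^{j-1}\alpha^r,\qquad W=W_w,\qquad q=\alpha^w .$$
Then $W_j/j$ is nonincreasing in $j$, $(1-\alpha)W=1-q$, and
$$w\ \ge\ W\ \ge\ \int_0^w\alpha^r\,dr\ \ge\ \frac{w}{\ln(e/q)}.\tag{1}$$
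Let $g_t=\nabla\ell_t(x_t)$, with $g_t=0$ for $t\le0$. The regret of [1, 2] is
$$\mathrm{DLR}=\sum_{t=1}^T\|s_t\|^2,\qquad s_t=\frac1W\sum_{r=0}^{w-1}\alpha^rg_{t-r}.$$
Those papers write $\nabla S_{t,w,\alpha}(x_t)$ for $s_t$. Trivially, $\mathrm{DLR}\le L^2T$.

## 3 Algorithm

The learner observes $\tilde s_t=s_t+\xi_t$.

**Assumption 2.** Conditionally on the past, $\xi_t$ has mean zero and $\mathbb E\|\xi_t\|^2\le\sigma^2/W$.

This holds for the oracle of [1], which resamples every gradient in the window independently [1, Lemma 2]. By *exact gradients* we mean $\xi_t=0$.

After rescaling its momentum, the method DTS-AG of [1] reads
$$m_t=\beta_1m_{t-1}+(1-\beta_1)\tilde s_t,\qquad v_t=\beta_2v_{t-1}+\tilde s_t^2,$$
$$p_t=\frac{\eta_t}{\sqrt{\epsilon+v_t}},\qquad x_{t+1}=x_t-p_tm_t .$$
Here $m_0=v_0=0$, and by translation we take $x_1=0$. For arbitrary fixed $\eta,\epsilon>0$ we consider the following variants.

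- **Adagrad:** $\beta_1=0$, $\beta_2=1$, $\eta_t=\eta$.
- **Adam:** $\beta_1\in(0,1)$, $\beta_2=1-1/T$, $\eta_t=\eta(1-\beta_2^{t+1})^{1/2}$. This is the tuning of [1, Corollaries 2 and 4].
- **Scalar stepsizes:** $\beta_1=0$, and either $p_t=\eta$ (time-smoothed SGD [2]) or $p_t=\eta/\sqrt{\epsilon+v_t}$ with $v_t=\sum_{t'\le t}\|\tilde s_{t'}\|^2$ (Adagrad-Norm [15]).

For fixed losses and exact gradients, the regret is continuous in $\alpha$. The case $\alpha=1$ therefore describes the limit $\alpha\to1^-$.

## 4 Upper Bound in Expectation

The cost of truncating the average turns out to be
$$\Psi=\min\{q^2T,\ q^4W^2\}\quad\text{if }w<T,\qquad\Psi=0\quad\text{if }w=T.$$
For sequences of vectors, write
$$\langle u,u'\rangle_p=\sum_{t=1}^T\langle u_t,p_tu'_t\rangle,\qquad\|u\|_p^2=\langle u,u\rangle_p.$$
The descent inequality controls $\langle g,\tilde s\rangle_p$, but this quantity need not dominate $\|s\|_p^2$. The next lemma supplies a substitute for $g$.

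**Lemma 1.** *Run Adagrad under Assumption 1, and let $Q=\sum_{t\le T}\|\Delta x_t\|^2$. There are vectors $u_t$, determined by $g_1,\dots,g_t$, such that $\|u_t\|\le3L$ and, on every sample path,*
$$\langle u,s\rangle_p\ge\tfrac14\|s\|_p^2,\qquad\langle u,\tilde s\rangle_p\lesssim(1+V+\sqrt\Psi)(1+Q).$$

**Theorem 1 (Adagrad).** *Under Assumptions 1 and 2,*
$$\mathbb E\,\mathrm{DLR}\lesssim X\ln^2(eX),\qquad X=(1+V)^2+\frac{\sigma^2T}{W}+\Psi .$$

**Corollary 1.** *Let $V=O(1)$.*

1. *If $w=T$ and $\alpha=1$, then $\mathbb E\,\mathrm{DLR}=O(1)$.*
2. *If $w=\Theta(T)$ and $\alpha=1-\frac{\ln w}{2w}$, then $\mathbb E\,\mathrm{DLR}=O(\ln T\,(\ln\ln T)^2)$. With exact gradients the regret is $O(1)$.*

## 5 Lower Bounds with Probability One

All examples in this section use exact gradients. They therefore limit guarantees in expectation and with high probability alike.

We first prescribe gradients and compute the resulting iterates. We call $\sum_t\langle g_t,\Delta x_t\rangle$ the *work* along the trajectory. The next lemma shows that a regular trajectory with bounded work comes from one bounded function.

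**Lemma 2.** *Let $K\ge1$, let $B$ be sufficiently large in terms of $K$, and let $1\le\tau<n$ be integers. Suppose we are given:*

- *a curve $g=(-\phi,h):\mathbb R\to\mathbb R\times\mathbb R^{d-1}$, with $\phi\in C^2$, $h\in C^3$, and $g(t)=(-\phi(\tau),0)$ for $t\le\tau+1$;*
- *points $x_t=(z_t,y_t)$, $1\le t\le n+3$, with $\nu_t:=\Delta z_t>0$;*
- *a smooth function $a:[\tau,n]\to(0,K]$.*

*Assume the following on $[\tau,n]$.*

*(a) $\frac1{KB}\le\nu_t\le K$, and $|\Delta^j\nu_t|+a(t)\|\Delta^{j+1}y_t\|\le K\nu_tB^{-j}$ for $0\le j\le2$.*

*(b) $|a^{(j)}|\le KaB^{-j}$ and $\|h^{(j)}\|\le\delta aB^{-j}$ for $0\le j\le3$, and $|\phi^{(j)}|\le\delta B^{-j}$ for $0\le j\le2$.*

*(c) $\sum_{t=\tau}^{n-1}\sum_{i=1}^d\big(\max_{[t,t+1]}|g_i'|\big)\sum_{j=1}^3|\Delta^jx_{t,i}|\le\delta$.*

*Put $\Lambda=\max_{t'<n}\big|\sum_{t\le t'}\langle g(t),\Delta x_t\rangle\big|$. Then there is $f\in C^2(\mathbb R^d)$ such that $\nabla f(x_t)=g(t)$ for $t\le n$, $|f|\le17\Lambda+O_K(\delta)$, and $f,\nabla f,\nabla^2f$ are $O_K(\delta)$-Lipschitz.*

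Condition (a) will be checked with the following lemma.

**Lemma 3.** *Restrict $s,m,x$ to a group of coordinates that share a stepsize. Let $B\ge1$, $\beta_2\ge\frac12$ and $1-\beta_2\lesssim1/B$. Suppose that at round $t$, for some $\bar s>0$ and $0\le j\le2$,*
$$\|\Delta^js_t\|+\|\Delta^jm_t\|\lesssim\bar sB^{-j},\qquad|\Delta^j\eta_t|\lesssim\eta_tB^{-j},\qquad\bar s^2\lesssim\frac{\epsilon+v_t}{B}.$$
*Then $\|\Delta^{j+1}x_t\|\lesssim p_t\bar sB^{-j}$ for $0\le j\le2$.*

Two elementary examples account for the term $(1+V)^2$.

**Lemma 4.** *Every variant has $\mathrm{DLR}\gtrsim1$ on some single task. For every $V_0\ge0$, Adagrad has $\mathrm{DLR}\gtrsim\min\{T,V_0^2\}$ on some sequence in $\mathcal F$ with drift at most $V_0$.*

We can now state the main result.

**Theorem 2 (Adagrad and Adam).** *Let $d\ge2$, $\kappa\in(0,1]$ and $T\ge(1+\kappa)w$. For every $\alpha\in(0,1]$ there is a single task on which Adagrad has*
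$$\mathrm{DLR}\gtrsim1+\Big(\frac Ww\Big)^2\min\{q^2T,\ q^4W^2\}.$$
*The same holds for Adam when $T\le c_0q^2W^2$, where $c_0>0$ depends only on the fixed parameters.*

**Corollary 2.** *Let $d\ge2$ and $T\ge(1+\kappa)w$. Let $\mathcal R$ be the worst-case regret of Adagrad with exact gradients and drift at most $V$. Put $M=\min\{T,(1+V)^2+\Psi\}$. Then*
$$\frac{M}{\ln^2(ew)}\lesssim\mathcal R\lesssim M\ln^2(eM).$$
*If moreover $w=\Theta(T)$, the worst-case regret on a single task is:*

1. *$\Theta(T)$ when $\alpha^w$ is bounded away from zero, for both Adagrad and Adam;*
2. *$T^{1-2c+o(1)}$ for Adagrad when $\alpha=1-c\frac{\ln w}{w}$ with fixed $0<c<\frac12$;*
3. *$\Theta(1)$ for Adagrad when $\alpha\le1-\frac{\ln w}{2w}$.*

In particular, the constant $\frac12$ in Corollary 1 cannot be lowered. With a scalar stepsize, the regret grows more gradually with the number of windows.

**Theorem 3 (SGD and Adagrad-Norm).** *Let $\alpha=1$, let $k\ge1$ be a fixed integer, and use either scalar stepsize with exact gradients. If $T\le kw$, then on every single task*
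$$\mathrm{DLR}\lesssim T^{1-2^{1-k}}.$$
*If also $T\ge(k-1+\kappa)w$ with $\kappa\in(0,1]$, and $d\ge2k-1$, then some single task has $\mathrm{DLR}\gtrsim T^{1-2^{1-k}}$.*

For $d=1$, Adagrad coincides with Adagrad-Norm. Hence the condition $d\ge2$ in Theorem 2 is necessary.

## 6 Conclusion

We determined the noiseless worst-case regret of time-smoothed Adagrad, up to logarithms, in terms of the horizon, window, discount and drift, whenever $T\ge(1+\kappa)w$. In the parameter regime of [1], the regret is linear on one task once $w/T$ is bounded away from one. Under bounded drift, either a window that never slides or a discount of $1-\frac{\ln w}{2w}$ removes the problem.

The lower bounds concern these algorithms, and the hard task depends on $T,w,\alpha$. We have not shown that the noise term $\sigma^2T/W$ is tight. For Adam we obtain the exact order only when it is linear.

---

# Supplementary Material

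## Details of Section 4

### Proof of Lemma 1

Smoothness gives $\langle g_t,p_t\tilde s_t\rangle\le\ell_t(x_t)-\ell_t(x_{t+1})+\frac\gamma2\|\Delta x_t\|^2$. Hence, for every $t'\le T$,
$$\sum_{t\le t'}\langle g_t,p_t\tilde s_t\rangle\le2D+V+\tfrac\gamma2Q.\tag{2}$$

Let $R$ be the shift $(Ru)_t=u_{t-1}$, with $u_0=0$. Since $p_t$ is coordinatewise nonincreasing, $\|Ru\|_p\le\|u\|_p$. Let $M_j=W_j^{-1}\sum_{r<j}\alpha^rR^r$, so that $s=M_wg$. Telescoping gives $W(I-\alpha R)s=g-qR^wg$, and therefore
$$\langle g-qR^wg,s\rangle_p\ge(1-q)\|s\|_p^2.\tag{3}$$

**Case $w=T$.** Here $R^w=0$. If $q\le\frac12$, take $u=g$ and use (2) and (3).

If $q>\frac12$, then $W\ge T/2$. In each coordinate,
$$g_ts_t=W(s_t-\alpha s_{t-1})s_t\ge\tfrac W2(s_t^2-s_{t-1}^2).$$
Monotonicity of $p_t$ then gives $\sum_{t\le t'}\langle g_t,p_ts_t\rangle\ge\frac W2\langle s_{t'},p_{t'}s_{t'}\rangle$. Average this inequality and (2) over $t'=1,\dots,T$. Both claims follow for $u_t=\frac{T-t+1}{T}g_t$.

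**Case $w<T$.** Write $\|u\|_2^2=\sum_t\|u_t\|^2$, and set $\ell_t=0$, $x_t=x_1$ for $t\le0$. We have
$$g_t-g_{t-r}=\big[\nabla\ell_t(x_t)-\nabla\ell_t(x_{t-r})\big]+\big[\nabla\ell_t-\nabla\ell_{t-r}\big](x_{t-r}).$$
The first part has $\|\cdot\|_2$-norm at most $r\gamma\sqrt Q$. The terms of the second part have norms at most $2L$, and these norms sum to at most $r(V+L)$. Thus
$$\|g-M_jg\|_2\lesssim\min\Big\{\sqrt T,\ (j-1)\sqrt Q+\sqrt{(j-1)(1+V)}\Big\}.$$
Note that $q\sqrt{qW(1+V)}\le q^2W+1+V$ and $\|p\tilde s\|_2=\sqrt Q$. So whenever $j-1\lesssim qW$, the Cauchy–Schwarz inequality gives, for every $i\ge0$,
$$q\,\big|\langle R^i(g-M_jg),\tilde s\rangle_p\big|\lesssim(1+V+\sqrt\Psi)(1+Q).\tag{4}$$

If $q\ge\frac1{16}$, then $w\lesssim qW$. Take $u=s=g-(g-M_wg)$ and use (2) and (4).

If $q<\frac1{16}$, let $j\ge1$ be the least integer with $\alpha^j\le1-8q$. Then $(j-1)(1-\alpha)\le-\ln(1-8q)\le16q$, so $j-1\lesssim qW$. Summing geometric series gives
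$$M_jg=\frac{1-q}{1-\alpha^j}(I-\alpha^jR^j)(I-qR^w)^{-1}s.$$
Consequently $\|M_jg\|_p\le\|s\|_p/(4q)$. Take
$$u=g-qR^w(g-M_jg).$$
By (3), $\langle u,s\rangle_p\ge(1-q-\frac14)\|s\|_p^2$. The bound on $\langle u,\tilde s\rangle_p$ follows from (2) and (4). ∎

### Proof of Theorem 1

Put $Z=\mathrm{DLR}$ and $\Xi=\sum_t\|\xi_t\|^2$, so that $\mathbb E\,\Xi\le X$. With $p_0=\eta/\sqrt\epsilon$,
$$\langle u,\xi\rangle_p=\sum_t\langle u_t,p_{t-1}\xi_t\rangle-\sum_t\langle u_t,(p_{t-1}-p_t)\xi_t\rangle .$$
The first sum is a martingale with second moment $O(\mathbb E\,\Xi)$. The second is $O(\sqrt\Xi)$, because the nonnegative differences $p_{t-1}-p_t$ telescope. Hence $\mathbb E\langle u,\xi\rangle_p^2\lesssim X$.

Every coordinate of $v_t$ is at most $2Z+2\Xi$. So $\|s\|_p^2\ge\eta Z/\sqrt{\epsilon+2Z+2\Xi}$, which implies
$$Z\le\epsilon+\Xi+4\|s\|_p^4/\eta^2.$$
In each coordinate, $\frac{v_t-v_{t-1}}{\epsilon+v_t}\le\ln\frac{\epsilon+v_t}{\epsilon+v_{t-1}}$. Summing gives $1+Q\lesssim\ln(e+Z+\Xi)$.

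Lemma 1 now yields
$$Z\lesssim\Xi+X\ln^2(e+Z+\Xi)+\langle u,\xi\rangle_p^2.$$
The function $\ln^2(e+\cdot)$ is concave on $[0,\infty)$. The finite number $\varrho=\mathbb EZ/X$ therefore satisfies $\varrho\lesssim\ln^2(eX)+\ln^2(e+\varrho)$. It follows that $\varrho\lesssim\ln^2(eX)$. ∎

### Proof of Corollary 1

In the first case $X=O(1)$. In the second, $q^2\le1/w$ gives $\Psi\le1$, and $W\asymp w/\ln w$. Thus $X\lesssim1+\sigma^2\ln T$. ∎

## Details of Section 5

### Proof of Lemma 2

Constants in this proof may depend on $K$.

**The curve.** Let $\chi$ be smooth on $[0,1]$, equal to $0$ near $0$ and to $1$ near $1$. For integers $\tau\le t<n$ and $r\in[0,1]$, set
$$x(t+r)=x_t+r\Delta x_t+\tfrac{r(r-1)}2\Delta^2x_t+\chi(r)\tfrac{(r-1)(r-2)}2\Delta^3x_t .$$
Near each integer $t$, this is the quadratic through $x_t,x_{t+1},x_{t+2}$. So $x(\cdot)=(z(\cdot),y(\cdot))$ is smooth. On $[t,t+1]$ we have
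$$|x_i^{(j)}|\lesssim\sum_{l=j}^3|\Delta^lx_{t,i}|\quad(1\le j\le3),\qquad z'=\nu_t\big(1+O(1/B)\big)>0.$$

We may therefore regard $y,a,h,\phi$ as functions of $z\in[z_\tau,z_n]$. Write $c(z)$ for $y$. By (a), the $j$-th time derivative of $1/z'$ is $O(\nu_t^{-1}B^{-j})$ for $j\le2$, and $\nu_t^{-1}\lesssim B$. Apply $\partial_z=(1/z')\partial_t$ and use (a) and (b). This gives
$$|\partial_z^ja|\lesssim a,\qquad\|\partial_z^j(h/a)\|\lesssim\delta\qquad(0\le j\le3),$$
$$\|\partial_z^{j+1}c\|\lesssim1/a,\qquad|\partial_z^j\phi|\lesssim\delta\qquad(0\le j\le2).\tag{5}$$

**The function.** Let $\psi$ be smooth and supported in $[-1,1]$, with $\psi(0)=0$ and $\psi'(0)=1$. For $z\in[z_\tau,z_n]$ define
$$f(z,y)=P(z)+\sum_i\frac{h_i}{a}\,\psi\big(a\,(y_i-c_i)\big),$$
where $\partial_zP=-\phi+\langle h,\partial_zc\rangle$ and $P(z_\tau)=-\phi(\tau)(z_\tau-z_1)$. Direct differentiation gives $\nabla f=(-\phi,h)$ on the curve $y=c(z)$.

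Where $|a(y_i-c_i)|\le1$, all derivatives of $a(y_i-c_i)$ of orders one to three are $O(1)$ by (5). The corresponding derivatives of $P$ are $O(\delta)$, again by (5). Hence so are those of $f$.

To bound the values of $f$, note that
$$P(z_{t+1})-P(z_t)=\int_t^{t+1}\langle g,x'\rangle.$$
By (c), replacing these integrals by $\langle g(t),\Delta x_t\rangle$ costs $O(\delta)$ in total. Between consecutive nodes, $P$ changes by $O(\delta)$. Thus $|f|\le\Lambda+O(\delta)$.

**Extension.** For $z\in[z_\tau,z_{\tau+1}]$ we have $f=-\phi(\tau)(z-z_1)$. Use this formula on $[z_1,z_\tau]$ as well, and use $-\phi(\tau)\sin(z-z_1)$ for $z<z_1$. Beyond $z_n$, use the reflection [17]
$$f(z_n+r,y)=6f(z_n-r,y)-8f(z_n-2r,y)+3f(z_n-3r,y).$$
The pieces agree to second order and have third derivatives $O(\delta)$. All claims follow. ∎

### Proof of Lemma 3

For a constant stepsize the claim is immediate. Otherwise,
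$$\Delta v_t=\|s_{t+1}\|^2-(1-\beta_2)v_t,\qquad\Delta^2v_t=\|s_{t+2}\|^2-\|s_{t+1}\|^2-(1-\beta_2)\Delta v_t.$$
So $|\Delta^jv_t|\lesssim(\epsilon+v_t)B^{-j}$ for $j=1,2$. Also $v_{t+1}\ge v_t/2$ and $v_{t+2}\ge v_t/4$. Taylor's formula for $(\epsilon+v)^{-1/2}$ now gives $|\Delta^jp_t|\lesssim p_tB^{-j}$. Apply the product rule to $\Delta x_t=-p_tm_t$. ∎

### Proof of Lemma 4

We first record an estimate that is used again below. Fix $i\in\{0,3\}$ and an integer $t_1\ge0$. Consider the sequence equal to $b(t-t_1)^i$ for $t>t_1$ and to $0$ otherwise, and let $u_t$ be its window average. Then $u_t$ is nondecreasing, and for $l\ge1$,
$$u_{t_1+l}\asymp b\,l^i\,\frac{W_{\min(l,w)}}W,\qquad\sum_{t\le t_1+l}u_t^2\gtrsim l\,u_{t_1+l}^2 .\tag{6}$$
For the lower estimate in the first relation, keep the lags $r\le l/2$ and use that $W_j/j$ is nonincreasing. The first relation shows that $u_{t_1+l'}\gtrsim u_{t_1+l}$ for $l/2\le l'\le l$, which gives the second.

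Now prescribe the constant gradient $-b$ in the first coordinate and zero in the others. Call the first coordinate $z$. Since $u_t\ge b/2$ for $t\ge T/2$, we have $\mathrm{DLR}\gtrsim b^2T$.

For the first claim, take $b=\mu/\sqrt T$ with $\mu\le1$. Every variant has $0\le z_t\le C\sqrt T$, with $C$ independent of $\mu$. Let $\psi_0$ be smooth, compactly supported and equal to the identity on $[0,C]$. Then $f=-\mu\psi_0(z/\sqrt T)$ produces these gradients, and $f\in\mathcal F$ for a small constant $\mu$.

For the second claim, (6) shows that Adagrad has $0\le\Delta z_t\lesssim t^{-1/2}$. The losses $\ell_t=-b\sin(z-z_t)$ produce the prescribed gradients and have drift $O(b\sqrt T)$. Take $b$ to be a small constant times $\min\{1,V_0/\sqrt T\}$. ∎

### Proof of Theorem 2

It suffices to treat $d=2$. We choose constants in this order: a small $\mu$, a small $\lambda\le\mu$, small $c_0,c_1\le\lambda$, and a large $n_0$. In Steps 2–6, unsubscripted implied constants do not depend on these choices.

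**Step 1: scales.** Let $n=\min\{T,\lfloor c_0q^2W^2\rfloor\}$. For Adam, the hypothesis gives $n=T$.

Suppose first that $n<\max\{n_0,(1+\kappa)w\}$. Then either $T<n_0$ or $q^2W^2\lesssim w$. In both cases $(W/w)^2\Psi\lesssim1$, and Lemma 4 suffices.

So assume $n\ge\max\{n_0,(1+\kappa)w\}$. Let $N$ be the least integer with $N\ge w/\sqrt n$ and $N\equiv1\pmod3$. Put
$$B=\frac wN,\qquad\tau=\Big\lfloor\frac{n-w}3\Big\rfloor,\qquad t_1=\tau+w,\qquad b=c_1\frac{qW}{w}.$$
Then
$$B\asymp\sqrt n,\qquad\tau\asymp n,\qquad N\ge c_0^{-1/2},\qquad\frac1B\lesssim\frac Bw\le\frac BW\le\sqrt{c_0}\,q.\tag{7}$$

We feed the recursion the gradients $g(t)=(-\phi(t),h(t))$ for $1\le t\le2n$, and write $x_t=(z_t,y_t)$. On this range, the weights $\beta_2^{t-t'}$ in $v_t$ are $\asymp1$. For $t\ge\tau$ we also have $\eta_t\asymp1$ and $|\Delta^j\eta_t|\lesssim n^{-j}$.

**Step 2: the coordinate that incurs regret.** Set
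$$\phi(t)=\frac\mu B+\phi_1(t),\qquad\phi_1(t)=b\Big(\frac{t-t_1}{n}\Big)_+^3 .$$
Split $u_t:=-s_{t,1}=u_t^0+u_t^1$ accordingly, so that $u_t^0=\mu W_{\min(t,w)}/(BW)$. Since $u_t$ is nondecreasing,
$$(1-\beta_1)u_t\le-m_{t,1}\le u_t.$$
By (6),
$$\nu_t\lesssim\frac{u_t}{\sqrt{\epsilon+v_{t,1}}}\lesssim\frac1B+\mathbf 1_{t>t_1}\min\Big\{(t-t_1)^{-1/2},\Big(\frac{t-t_1}n\Big)^3\Big\}\lesssim B^{-1/2}.\tag{8}$$
It follows that
$$\sum_{t\le n}\frac\mu B\,\nu_t\lesssim\mu,\qquad\phi_1(t)\,\nu_t\lesssim\frac bB.\tag{9}$$
For $t\ge\tau$ we have $u_t\gtrsim\mu/B$. Hence $\nu_t\gtrsim u_t/\sqrt{\epsilon+nu_t^2}\gtrsim\mu/B$.

For $t<w$ we have $W\ge(t+1)\alpha^t$, so $0\le\Delta u_t^0\le\mu/(B(t+1))$. For $t\ge w$ this difference vanishes. Also $|\Delta^ju_t^1|\lesssim n^{-j}$. Thus $|\Delta^ju_t|\lesssim B^{-1-j}$ for $j=1,2$ and $t\ge\tau/2$.

The same bounds hold for $\Delta^jm_{t,1}$ when $t\ge\tau$, because the rounds before $\tau/2$ have total momentum weight at most $\beta_1^{\tau/2}\lesssim B^{-3}$. By (8), Lemma 3 applies with $\bar s=u_t$. It gives
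$$|\Delta^j\nu_t|\lesssim_\mu\nu_tB^{-j}\qquad(\tau\le t\le n,\ j\le2).\tag{10}$$

**Step 3: the coordinate that supplies work.** Define blocks $I_j=[\tau_j,\tau_{j+1})$, where $\tau_j=\tau+jB$. Fix a nonzero smooth function $\rho$ supported in $[\frac14,\frac34]$. Let
$$\rho_j=\begin{cases}\rho,&j\ge0,\ j\equiv0\pmod3,\\-\iota_j\rho',&j\ge N,\ j\equiv1\pmod3,\\0,&\text{otherwise.}\end{cases}$$
The signs $\iota_j\in\{\pm1\}$ are chosen in Step 5. Until then, all estimates are uniform in them.

For $t\ge\tau$, put $U(t)=w+t-\tau$ and $A(t)=\lambda(W/w)\sqrt{U(t)}$. Let $G=0$ before $\tau$, and set
$$G(t)=A(t)\,\rho_j\Big(\frac{t-\tau_j}B\Big)\quad(t\in I_j),\qquad h(t)=G(t)-\alpha G(t-1).$$
Telescoping gives
$$Ws_{t,2}=G(t)-qG(t-w).\tag{11}$$
Since $w=NB$, block $j$ receives the echo of block $j-N$, and $j-N\equiv j-1\pmod3$.

We have $|G^{(i)}|\lesssim AB^{-i}$ for $i\le4$, and $1-\alpha\le1/B$. Put $\bar s=A/W=\lambda\sqrt U/w$, which is increasing in $t$. Then
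$$|h^{(i)}|\lesssim\lambda\sqrt U\,B^{-1-i}\quad(i\le3),\qquad|\Delta^is_{t,2}|+|\Delta^im_{t,2}|\lesssim\bar sB^{-i}\quad(i\le2).\tag{12}$$

Next we claim that
$$\lambda^2U^2/w^2\lesssim\epsilon+v_{t,2}\lesssim U^2/w^2.\tag{13}$$
The upper bound follows from (12). If $U\le2w$, the lower bound follows from the term $\epsilon$. If $U>2w$, the second half of $[\tau,t]$ contains $\gtrsim U/B$ complete blocks with $j\equiv0$. These receive no echo, and each contributes $\gtrsim B\lambda^2U/w^2$ to $v_{t,2}$. This proves (13).

In particular, $\bar s^2/(\epsilon+v_{t,2})\lesssim1/U\le1/w$. Lemma 3 gives
$$|\Delta^{i+1}y_t|\lesssim U^{-1/2}B^{-i}\qquad(i\le2).\tag{14}$$

**Step 4: the work in one block.** In one round, each of $\epsilon+v_{t,2}$, $\eta_t$ and $A(t)$ changes by a factor $1+O(1/w)$. So $p_{t,2}$ and $A$ are constant on each block up to a factor $1+O(B/w)$.

Let $\bar p_j$ be the first value of $p_{t,2}$ in $I_j$. Put $A_j=A(\tau_j)$ and $E_j=\bar p_jA_j^2/W$. By (13),
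$$\lambda^2W/w\lesssim E_j\lesssim\lambda W/w.\tag{15}$$
Let $\vartheta_j=A_{j-N}/A_j\in[2^{-1/2},1]$ for $j\ge N$, and $\vartheta_j=0$ for $j<N$.

By (12), $m_{t,2}=s_{t,2}+O(\bar s/B)$. For $t=\tau_j+rB\in I_j$, relations (7) and (11) and the bound $1-\alpha\le1/W$ give
$$h(t)=\frac{A_j}B\Big[\rho_j'(r)+O(B/W)\Big],$$
$$\Delta y_t=-\frac{\bar p_jA_j}W\Big[\rho_j(r)-q\vartheta_j\rho_{j-N}(r)+O(B/W)\Big].$$
Multiply these and compare the resulting Riemann sum with its integral. Since $\int\rho_j'\rho_j=0$,
$$\sum_{t\in I_j}h(t)\Delta y_t=E_j\Big[q\vartheta_j\int_0^1\rho_j'\,\rho_{j-N}+O(B/W)\Big].\tag{16}$$
If $j\ge N$ and $j\equiv1$, integration by parts shows that the integral equals $\iota_j\int(\rho')^2$. For every other $j$ it is zero.

**Step 5: balancing the work.** Let
$$\Phi_j=\sum_{t<\tau_j}\big(h(t)\Delta y_t-\phi_1(t)\nu_t\big).$$
This depends only on signs chosen before block $j$. Since $\tau_N=t_1$, equations (15) and (16) give
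$$|\Phi_N|\lesssim N\cdot\frac{\lambda W}{w}\cdot\frac BW=\lambda.$$

For $j=N,N+3,\dots$, choose $\iota_j=1$ if $\Phi_j<0$, and $\iota_j=-1$ otherwise. By (7), (9), (15) and (16), there are constants $c,C>0$ such that
$$\iota_j(\Phi_{j+3}-\Phi_j)\ge\frac{qW}w\big(c\lambda^2-C\lambda\sqrt{c_0}-Cc_1\big).$$
We take $c_0,c_1$ small enough that the right side is nonnegative.

By (9), (12) and (14), the absolute values of the summands over any three blocks add up to $O(\lambda)$. So each triple of blocks moves $\Phi$ in the direction of zero, by at most $O(\lambda)$. By induction, all partial sums are $O(\lambda)$. Adding the first sum in (9), we get $\Lambda\lesssim\mu$.

**Step 6: the task.** Apply Lemma 2 with $a=\sqrt{U/n}$.

- Condition (a) follows from Step 2 and (14), since $a|\Delta^{i+1}y_t|\lesssim B^{-1-i}\lesssim_\mu\nu_tB^{-i}$.
- Condition (b) holds with $\delta=O(\lambda)$ for large $n_0$, by (12) and the definition of $\phi$.
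- In (c), the first coordinate contributes $O_\mu(b)$. The second contributes $O(n\lambda/B^2)=O(\lambda)$.

Thus $K=O_\mu(1)$ and $\delta=O_\mu(\lambda)$. Choose $\mu$ so that $17\Lambda\le D/2$. Then choose $\lambda$ so that the function $f$ of Lemma 2 lies in $\mathcal F$. By induction on $t$, the algorithm run on $f$ produces $x_1,\dots,x_n$.

**Step 7: the regret.** For $t_1+\tau\le t\le t_1+2\tau\le n$, estimate (6) gives $u_t\gtrsim b$. Hence
$$\mathrm{DLR}\gtrsim b^2n\gtrsim(W/w)^2\,\Psi.$$
Taking the worse of this task and the one in Lemma 4 proves the theorem. ∎

### Proof of Corollary 2

The upper bound follows from Theorem 1 and $\mathrm{DLR}\le L^2T$.

For the lower bound, combine Lemma 4 and Theorem 2. If $\Psi\le1$, Lemma 4 suffices. If $\Psi>1$, then $q>w^{-1/2}$, so (1) gives $w/W\le\ln(ew)$.

In item 1, $W\asymp w$ and $\Psi\asymp T$. The condition for Adam holds for large $T$, and Lemma 4 covers bounded $T$. In item 2, $q\asymp w^{-c}$ and $W\asymp w/\ln w$, so $\Psi\asymp T^{1-2c}$. In item 3, $\Psi\le1$. ∎

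### Proof of Theorem 3

For bounded $w$, both claims follow from $\mathrm{DLR}\le L^2T$ and Lemma 4. So let $w$ be large. Put
$$A_j=w^{1-2^{-j}},\qquad\text{so that}\qquad A_1^2=w,\quad A_{j+1}^2=wA_j .$$

**Upper bound.** We may run the method for $kw$ rounds. Let $G_t=\sum_{t'\le t}g_{t'}$ and $\Gamma_j=\max_{t\le jw}\|G_t\|$, with $\Gamma_0=0$. Since $ws_t=G_t-G_{t-w}$, the regret of the first $jw$ rounds is $O(\Gamma_j^2/w)$.

Fix $t'\le jw$. Smoothness gives
$$\langle g_t,s_t\rangle\le\frac{f(x_t)-f(x_{t+1})}{p_t}+\frac\gamma2p_t\|s_t\|^2.$$
The stepsizes are nonincreasing and $O(1)$, and $1/p_{t'}\lesssim1+\Gamma_j/\sqrt w$. Summation by parts yields
$$\sum_{t\le t'}\langle g_t,s_t\rangle\lesssim1+\frac{\Gamma_j}{\sqrt w}+\frac1{w^2}\sum_{t\le t'}\|G_t\|^2.$$
On the other hand, $w\langle g_t,s_t\rangle\ge\frac12(\|G_t\|^2-\|G_{t-1}\|^2)-L\Gamma_{j-1}$. Therefore
$$\|G_{t'}\|^2\lesssim w+\sqrt w\,\Gamma_j+w\Gamma_{j-1}+\frac1w\sum_{t\le t'}\|G_t\|^2.$$
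Because $t'\le kw$, the discrete Gronwall inequality removes the last term at the cost of a constant factor. Hence $\Gamma_j^2\lesssim w(1+\Gamma_{j-1})$, and by induction $\Gamma_j\lesssim A_j$. The regret is $O(A_k^2/w)=O(T^{1-2^{1-k}})$.

**Lower bound.** Lemma 4 covers $k=1$. For $k\ge2$, identify $\mathbb R^{2k-1}$ with $\mathbb R\times\mathbb C^{k-1}$, using the real inner product. We place an oscillation in each complex coordinate. The echo of each oscillation supplies the work needed for the next stage.

As before, we choose a small $\mu$, then a small $\lambda\le\mu$, and then take $w$ large. Until the last step, unsubscripted constants do not depend on $\mu$ or $\lambda$.

*Gradients.* Write $r=t/w$, $\zeta=\kappa/(3k)$ and $r_j=(j-1)(1+3\zeta)$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\zeta,\infty)$. Let $\omega_j=2\pi\lceil w/A_j\rceil/w$, so that $\omega_j\asymp1/A_j$ and $e^{\mathrm i\omega_jw}=1$.

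Prescribe $g=(-\phi,h_1,\dots,h_{k-1})$ by
$$\phi(t)=\frac{\mu A_1}w+\frac\lambda w\sum_{j=2}^kA_j\,\chi(r-r_j),\qquad h_j(t)=G_j(t)-G_j(t-1),$$
$$G_j(t)=\lambda A_jF_j(r)e^{\mathrm i\omega_jt},\qquad F_j(r)=\chi(r-r_j-2\zeta)+\mathrm i\,\vartheta_j(r).$$

Call a function of $r\le k+1$ *tame* if it is smooth and its derivatives of each order, including order zero, are bounded independently of $w,\mu,\lambda$. The real functions $\vartheta_j$, defined below, will be tame and will vanish for $r\le r_{j+1}$.

*Work in the first coordinate.* Put $u_t=-s_{t,1}$. Comparing monotone sums with integrals,
$$wu_t=\mu A_1\min(r,1)+\lambda\sum_{j=2}^kA_j\int_{r-1}^r\chi(r'-r_j)\,dr'+O(\lambda).$$
For large $w$, we have $\phi\lesssim\lambda$ and $\mu A_1\le\lambda A_2$. Multiply by $\phi$ and group the products by their larger index. This gives
$$w\,\phi(t)u_t=\mu^2\min(r,1)+\lambda^2\sum_{j=2}^k\frac{A_j^2}wR_j(r)+O(\lambda^2),\tag{17}$$
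where each $R_j$ is tame and vanishes for $r\le r_j$. The corner of $\min(r,1)$ does not enter $R_j$, because $r_j>1$.

*Work in an oscillating coordinate.* The window sum of $h_j$ is $G_j(t)-G_j(t-w)=O(\lambda A_j)$. Also $h_j=G_j'+O(\lambda/A_j)$. For $r\ge r_{j+1}$, both $F_j(r)$ and $F_j(r-1)$ have real part $1$. For smaller $r$, both are real. In either case,
$$\operatorname{Im}\big(F_j(r)\overline{F_j(r-1)}\big)=\vartheta_j(r)-\vartheta_j(r-1).$$
Let $P_j(r)=\langle F_j'(r),F_j(r)-F_j(r-1)\rangle$. Differentiating $G_j$, we obtain
$$\langle h_j(t),G_j(t)-G_j(t-w)\rangle=\lambda^2\Big[A_j^2\omega_j\big(\vartheta_j(r)-\vartheta_j(r-1)\big)+\frac{A_j^2}wP_j(r)\Big]+O(\lambda^2).\tag{18}$$

*Cancellation.* Put $P_k=0$. For $j=k-1,\dots,1$, in that order, define
$$\vartheta_j(r)=-\frac1{A_j\omega_j}\sum_{l\ge0}(P_{j+1}+R_{j+1})(r-l).$$
The sum has at most $k+1$ nonzero terms. By backward induction, $\vartheta_j$ is tame and vanishes for $r\le r_{j+1}$, as required.

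Add (17) and the equations (18). Since $A_{j+1}^2/w=A_j$, the large terms cancel, leaving
$$w\langle g(t),s_t\rangle=\mu^2\min(r,1)+\lambda^2P_1(r)+O(\lambda^2)=O(\mu^2).$$
The stepsize is a scalar of size $O(1)$. Therefore $|\langle g(t),\Delta x_t\rangle|\lesssim\mu^2/w$, and $\Lambda\lesssim\mu^2$.

*The task.* We apply Lemma 2 with $n=T$, $\tau=\lceil\zeta w\rceil$, $B=\sqrt w$ and $a\equiv1$. The sequence $u_t$ is nondecreasing, and
$$u_t\gtrsim\mu/B\quad(t\ge\tau),\qquad u_t\gtrsim\lambda A_j/w\quad(r\ge r_j+2\zeta,\ 1\le j\le k).\tag{19}$$
Since $G_j=0$ for $r\le r_j+2\zeta$, we have $\|s_t\|\lesssim u_t$ in every round. For $t\ge\tau$ it follows that
$$1\gtrsim\nu_t=p_tu_t\gtrsim\frac{u_t}{\sqrt{\epsilon+wu_t^2}}\gtrsim\frac\mu B.$$

Next, $\|g_t\|\lesssim1$ and $\|\Delta g_t\|\lesssim1/B$, including at $t=0$. Since $w\Delta s_t=g_{t+1}-g_{t+1-w}$,
$$\|\Delta^is_t\|\lesssim B^{-1-i}\lesssim_\mu u_tB^{-i}\qquad(i=1,2,\ t\ge\tau).$$
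The bound $|\Delta u|\lesssim B^{-2}$ holds in all rounds. So $u$ stays above $u_t/2$ during $\gtrsim\mu B$ rounds before $t$, and hence $u_t^2\lesssim_\mu v_t/B$. Lemma 3 with $\bar s=u_t$ now gives condition (a), with $K=O_\mu(1)$.

Condition (b) holds with $\delta=O(\lambda)$, because $|h_j^{(i)}|\lesssim\lambda A_j^{-i}$ and $|\phi^{(i)}|\lesssim\lambda w^{-i}$. In (c), oscillation $j$ contributes
$$O\Big(w\cdot\frac\lambda{A_j}\cdot\frac{\lambda A_j}w\Big)=O(\lambda^2).$$
The first coordinate contributes $O(\lambda)$, since $|\phi'|\lesssim\lambda/w$ and $\nu_t\lesssim1$.

Choosing $\mu$ and then $\lambda$ small, we obtain $f\in\mathcal F$ on which the method follows the prescribed trajectory.

*The regret.* The rounds with $r_k+2\zeta\le r\le r_k+3\zeta=k-1+\kappa$ lie within the horizon. By (19), they contribute
$$\gtrsim w\,(A_k/w)^2\asymp T^{1-2^{1-k}}$$
to the regret. ∎
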